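# Regime switching removes the error floor for the loadings of the Markov-switching dynamic matrix factor model

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Xu, Kong and Guo (2025) estimate the row loadings of the Markov-switching dynamic matrix factor (Ms-DMF) model, from $n$ observations of size $p\times q$, with squared error $O_p\{(nq)^{-1}+(pq)^{-2}+(n^2p)^{-1}\}$. The middle term is a floor that does not decrease with $n$. Under serially and cross-sectionally correlated errors, no estimator avoids this floor in a model with one regime. We show that switching makes it avoidable, although the regimes are hidden. Suppose that the factors have nonsingular dynamics, that no direction belongs to every loading space, and that the errors have $\beta\ge4$ moments. Under mild regularity conditions, a polynomial-time estimator then attains the minimax rate $(nq)^{-1}$ for all $n=O\{(pq)^{\beta-1}\}$. No sparsity or separability of the error covariance is used. For linearly independent loading spaces, a refinement has the limit distribution of least squares with known regimes and factors. The floor returns if either the condition on the dynamics or the condition on the loading spaces is dropped.

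*Keywords:* Matrix time series, Markov-switching model, Minimax rate, Bias correction

## 1 Introduction

Matrix factor models describe a series of large matrices by row loadings, column loadings and a small matrix of factors (Wang, Liu and Chen, 2019). With weakly correlated errors, the projected estimator of Yu et al. (2022) estimates the row loadings with squared error $O_p\{(nq)^{-1}+(pq)^{-2}+(np)^{-2}\}$. The term $(pq)^{-2}$ is still present in recent bounds, such as that of Cen and Cho (2026). Methods based on autocovariances avoid it by requiring serially uncorrelated errors (Han et al., 2024).

Loadings that switch with a hidden Markov chain were studied for vector series by Liu and Chen (2016), Urga and Wang (2024) and Barigozzi and Massacci (2025). Yuan et al. (2025) introduced the matrix version. Their Theorem 3 gives the quasi-maximum likelihood estimator (QMLE) of the row loadings the rate
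$$\frac1{nq}+\frac1{p^2q^2}+\frac1{n^2p}.\tag{1}$$
Their Theorem 4 gives asymptotic normality when the first term dominates. Both results rest on recovering the regime at every date. This calls for $\alpha>16$ moments, the growth condition $n^{16/\alpha}/(pq)\to0$, and a signal that always stays away from the loading spaces of the other regimes. The last condition fails when the factor innovations are Gaussian.

This paper makes three contributions. First, we remove both the second and the third term of (1), and we allow dates whose regime cannot be recovered. Second, we obtain the limit distribution of Yuan et al. without their restriction $nq=o(\min\{p^2q^2,n^2p\})$. Third, we prove that the new rate is optimal and is unattainable with a single regime. The structural conditions for these results are given in Assumptions E and F. Without them we still obtain the rate $(nq)^{-1}+(pq)^{-2}$, which is then optimal.

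Our estimator is a weighted average of the observations, with weights whose derivatives average to zero. Several ingredients are borrowed. Expanding a moment in the scale of a measurement error and correcting it through derivatives is the approach of Evdokimov and Zeleneev (2023). Vanishing mean derivatives define higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018; Bonhomme et al., 2026). Polynomials that vanish on a union of subspaces come from Vidal, Ma and Sastry (2005), and identification by comparing regimes is familiar from Rigobon (2003). The main new step is Lemma A.4, which shows that informative weights of every order exist in the Ms-DMF model.

Section 2 presents the model and Section 3 the estimators. Section 4 states the assumptions and results, and Section 5 concludes. All proofs are in the Supplementary Material.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|,\|\cdot\|_F$ for the spectral and Frobenius norms. The projection onto the column space of $A$ is $P_A$, and $M_A=I-P_A$. The Moore–Penrose inverse is $A^+$, the $j$th coordinate vector is $\iota_j$, and $I_{tk}$ is the indicator of $s_t=k$. The symbol $\lesssim$ omits constants free of $(p,q,n)$, and w.p.a.1 means with probability approaching one. Limits are taken as $p,q,n\to\infty$ jointly.

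## 2 Markov-switching Dynamic Matrix Factor Model

The observations $Y_t\in\mathbb R^{p\times q}$, $t\in[n]$, follow
$$Y_t=R_{s_t}F_tC_{s_t}^\top+E_t,\qquad F_t=B_{s_t}+\Phi_{s_t}F_{t-1}\Gamma_{s_t}^\top+\epsilon_t.\tag{2}$$
Here $F_t\in\mathbb R^{k_1\times k_2}$, and $s_t\in[M]$ is a hidden Markov chain with transition probabilities $p_{lk}$. The integers $M,k_1,k_2$ are fixed and known, and $r=k_1k_2$.

### 2.1 The Vector Representation

Let $y_t,f_t,e_t,\varepsilon_t,b_k$ be the vectorizations of $Y_t,F_t,E_t,\epsilon_t,B_k$. With $\Lambda_k=C_k\otimes R_k$ and $\Psi_k=\Gamma_k\otimes\Phi_k$,
$$y_t=\Lambda_{s_t}f_t+e_t,\qquad f_t=b_{s_t}+\Psi_{s_t}f_{t-1}+\varepsilon_t.$$
The normalized loadings are $\widetilde R_k=R_k(R_k^\top R_k/p)^{-1/2}$ and $\widetilde C_k=C_k(C_k^\top C_k/q)^{-1/2}$. Define $\widetilde F_t$ by $\widetilde R_{s_t}\widetilde F_t\widetilde C_{s_t}^\top=R_{s_t}F_tC_{s_t}^\top$.

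### 2.2 The Identification Problem

Loadings are estimated up to rotation and a relabelling of the regimes. There is also a less visible ambiguity. Turning a loading space through an angle of order $(pq)^{-1}$ changes the autocovariances of $y_t$ by matrices of bounded norm. With one regime, the errors can absorb this change, and this produces the floor.

With several regimes, the errors cannot in general absorb it in all regimes at once. Indeed,
$$\mathbb E(y_ty_{t-1}^\top\mid s_t=k,s_{t-1}=l)=\Lambda_k\mathbb E(f_tf_{t-1}^\top\mid s_t=k,s_{t-1}=l)\Lambda_l^\top+\mathbb E(e_te_{t-1}^\top).$$
Taking the difference over two values of $l$ cancels the last term and leaves columns in the span of $\Lambda_k$. This only motivates the method, because estimated regime indicators depend on the errors and bring a bias of their own. We use smooth weights instead.

## 3 Estimation

Choose an integer $J\ge0$, the order of the correction, and a pilot size $n_1\le n/4$ with $n_1\to\infty$. Put $\tau=(pq)^{-1/2}$, and let $\mathbb E_n$ denote the average over $t=2n_1+1,\dots,n$.

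### 3.1 Reduction and preliminary subspaces

Let $U$ hold the leading $Mk_1$ orthonormal eigenvectors of $\sum_{t\le n_1}Y_tY_t^\top$. Let $V$ hold the leading $Mk_2$ of $\sum_{t\le n_1}Y_t^\top Y_t$. With $d=M^2r$, set
$$z_t=\tau\operatorname{vec}(U^\top Y_tV)\in\mathbb R^d,\qquad \zeta_t=(z_t,z_{t-1}).$$
Consider the $r$-dimensional subspaces spanned by $r$ of the vectors $z_t$ with $2n_1<t\le2n_1+\lceil\log n\rceil$. Choose $M$ of them, with orthonormal bases $\widehat L_l$, to minimize $\mathbb E_n\min_l|\widehat M_lz_t|^2$, where $\widehat M_l=I-\widehat L_l\widehat L_l^\top$.

### 3.2 Balanced weights

Call a smooth function $w$ of $\zeta=(z,z_-)\in\mathbb R^{2d}$ *balanced* if
$$\mathbb E_n\,\partial^\nu w(\zeta_t)=0\quad\text{for every multi-index }\nu\text{ with }1\le|\nu|\le J.\tag{3}$$
Let $\mathcal H$ be the complex $L^2$ space of $N(0,I_{2d})$, viewed as a real Hilbert space. Let $\kappa(\zeta)\in\mathcal H$ be the function $\omega\mapsto e^{i\omega^\top\zeta}$, so that $\langle\kappa(\zeta),\kappa(\zeta')\rangle=e^{-|\zeta-\zeta'|^2/2}$. For $k\in[M]$ and $j\in[r]$, define
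$$\chi_k(z)=\prod_{l\ne k}\Big(\frac{z^\top\widehat M_lz}{1+|z|^2}\Big)^{J+1},\qquad w_{kj}(\zeta)=\chi_k(z)\langle g_{kj},\kappa(\zeta)\rangle.$$
Here $g_{kj}$ is the element of least norm for which $w_{kj}$ is balanced and
$$\mathbb E_n\,w_{kj}(\zeta_t)\widehat L_k^\top z_t=\iota_j.\tag{4}$$
Put $G_{kj}=\tau\mathbb E_n\,w_{kj}(\zeta_t)Y_t$. The estimator $\widehat R_k$ is $\sqrt p$ times the leading $k_1$ left singular vectors of $(G_{k1}V,\dots,G_{kr}V)$. The estimator $\widehat C_k$ is $\sqrt q$ times the leading $k_2$ left singular vectors of $(G_{k1}^\top U,\dots,G_{kr}^\top U)$.

### 3.3 The refined estimator

Define $m=(m_1,\dots,m_d)^\top$ by
$$\varphi(z)=\frac{\widehat M_1z\otimes\cdots\otimes\widehat M_Mz}{(1+|z|^2)^{M/2}},\qquad m_j(z)=\iota_j^\top z+\langle g_j,\varphi(z)\otimes\kappa(z,0)\rangle,$$
where $g_j$ has least norm subject to $m_j$ being balanced. With $w_k=(w_{k1},\dots,w_{kr})^\top$, put
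$$\widehat A_k=\mathbb E_n\,z_tw_k(\zeta_t)^\top,\qquad \widehat A=(\widehat A_1,\dots,\widehat A_M),$$
$$S=\widehat A^+\,\mathbb E_n[m(z_t)z_t^\top]\,\widehat A^{+\top},\qquad K_k=\widehat A_kS_{kk}(S^{-1})_{k\cdot}\widehat A^+.$$
The subscripts on $S$ and $S^{-1}$ refer to $r\times r$ blocks. Let $W_{kt}$ be the $Mk_1\times Mk_2$ matrix with $\operatorname{vec}W_{kt}=K_km(z_t)$. The refined estimator $\check R_k$ is $\sqrt p$ times the leading $k_1$ left singular vectors of $\mathbb E_nY_tVW_{kt}^\top$. Similarly, $\check C_k$ is obtained from $\mathbb E_nY_t^\top UW_{kt}$.

Each least-norm problem has a fixed number of linear constraints. Its Gram matrix is computed from $O(n^2)$ evaluations of the Gaussian kernel and its derivatives. The search in Section 3.1 costs $O\{n(\log n)^{Mr}\}$. Both estimators therefore run in polynomial time. Under the conditions of the theorems below, every step is well defined w.p.a.1. Otherwise the output may be chosen arbitrarily.

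## 4 Assumptions and asymptotic results

### 4.1 Assumptions

The law of $(s_t,f_t)$, the constant $c_0$ and the sequence $(\theta_h)$ below are fixed. The loadings and the law of the errors may vary with $(p,q,n)$.

**Assumption A.** The chain is stationary, irreducible and aperiodic. The $\varepsilon_t$ are i.i.d., independent of the chain, with mean zero and covariance $\sigma_\epsilon^2I_r$, $\sigma_\epsilon>0$. The process $(s_t,f_t)$ is stationary and ergodic, $f_t$ is a function of $(s_u,\varepsilon_u)_{u\le t}$, and $\mathbb E|f_t|^2<\infty$.

**Assumption B.** (1) The eigenvalues of $R_k^\top R_k/p$ and $C_k^\top C_k/q$ lie in $[1/c_0,c_0]$. (2) For $k\ne l$, $\|P_{\Lambda_k}-P_{\Lambda_l}\|\ge1/c_0$.

**Assumption C.** For every $u\ne0$, $\Pr(u^\top f_t=0)=0$.

**Assumption D.** The error $E_t$ has mean zero and is a time-invariant function of $(\eta_t,\eta_{t-1},\dots)$. The $\eta_t$ are i.i.d. and independent of the regimes and factors. Let $E_t^{(h)}$ result from replacing $(\eta_u)_{u\le t-h}$ by an independent copy. For an integer $\beta\ge4$, a nonincreasing summable sequence $(\theta_h)_{h\ge0}$, and all unit vectors $u,v$,
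$$\mathbb E|u^\top E_tv|^\beta\le c_0,\qquad \|u^\top(E_t-E_t^{(h)})v\|_{L^4}\le\theta_h.$$

**Assumption E.**

(1) All $p_{lk}$ are positive, and all $\Phi_k,\Gamma_k$ are nonsingular.

(2) $\|\sum_lP_{\Lambda_l}\|\le M-1/c_0$.

(3) Either (a) $|\mathbb Ee^{iu^\top\varepsilon_t}|\le c_0|u|^{-1/c_0}$ for all $u\neq0$, or (b) $|M_{\Lambda_l}\Lambda_kf_t|^2\ge pq/c_0$ almost surely on $\{s_t=k\}$, for all $k\ne l$.

**Assumption F.** With $\Lambda=(\Lambda_1,\dots,\Lambda_M)$, the smallest eigenvalue of $\Lambda^\top\Lambda/(pq)$ is at least $1/c_0$. The rows of all $R_k$ and $C_k$ have norm at most $c_0$.

Assumption B(2) only asks that the loading spaces differ. Assumption C is the population form of Assumption C(2.4) of Yuan et al., and it holds whenever $\varepsilon_t$ has a density.

Assumption D is a coupling condition in the style of Wu (2005) and Hörmann and Kokoszka (2010). By Rosenthal's inequality it covers $e_t=\sum_hD_h\eta_{t-h}$, where $\eta_t$ has independent centred entries with bounded $\beta$th moments and $\|D_h\|$ decays geometrically, uniformly in the dimension. The matrices $D_h$ are otherwise arbitrary. The assumption is not nested with the error conditions of Yuan et al. It needs fewer moments, but it requires stationarity and bounds the moments of every bilinear form.

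Assumption E(2) says that no direction lies in all loading spaces, so it forces $M\ge2$. It holds if the row spaces alone, or the column spaces alone, satisfy the same inequality. Condition E(3b) is implied by Assumption B(2) of Yuan et al. The alternative E(3a) covers Gaussian innovations and every density of bounded variation. Assumption F is needed only in Theorem 2. For $M=2$, its first part is equivalent to E(2) up to the constant.

The dependence between the pilot and the remaining sample enters through
$$\vartheta_n^2=\sup_{h\ge n_1}\frac{\mathbb E\|E_0-E_0^{(h)}\|^2}{pq}\le\theta_{n_1}^2.$$
This is zero for serially independent errors, which is how Yuan et al. define the model. For geometrically decaying $\theta_h$, as in their simulations, $npq\,\vartheta_n^2\to0$ whenever $\log(npq)=o(n_1)$.

### 4.2 Asymptotic results

**Theorem 1. (Convergence rates)** *Let Assumptions A–D hold. Suppose either that $J=0$, or that Assumption E holds and $J\le\beta-2$. After a relabelling of the regimes, there are orthogonal matrices $H_{1k},H_{2k}$ such that, for each $k\in[M]$,*
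$$\frac1p\|\widehat R_k-\widetilde R_kH_{1k}\|_F^2=O_p\Big(\frac1{nq}+\frac1{(pq)^{J+2}}+\vartheta_n^2\Big),$$
$$\frac1q\|\widehat C_k-\widetilde C_kH_{2k}\|_F^2=O_p\Big(\frac1{np}+\frac1{(pq)^{J+2}}+\vartheta_n^2\Big).$$
*In particular, under Assumptions A–E with $J=\beta-2$, the rates are $O_p\{(nq)^{-1}\}$ and $O_p\{(np)^{-1}\}$ whenever $n=O\{(pq)^{\beta-1}\}$ and $npq\,\vartheta_n^2=O(1)$.*

When the projected errors have $\beta$ moments, the growth conditions of Yuan et al. imply $n=o\{(pq)^{\beta/2}\}$. Our range of $n$ therefore contains theirs. For example, take Gaussian autoregressive errors, $p=q$ and $n=p^a$ with $a>3$. Both (1) and the bound of Yu et al. (2022) stop at $p^{-4}$, while Theorem 1 with a large enough $J$ gives $p^{-a-1}$.

Let $\widetilde\gamma_{k,i}$, $\check\gamma_{k,i}$ and $e_{t,i\cdot}$ be the $i$th rows of $\widetilde R_k$, $\check R_k$ and $E_t$, written as columns. Put $\Sigma_k=\mathbb E(I_{tk}\widetilde F_t\widetilde F_t^\top)$.

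**Theorem 2. (Oracle expansion and asymptotic normality)** *Let Assumptions A–F hold, with $J\le\beta-2$, $n_1=o(n)$, $n=o\{(pq)^{J+1}\}$ and $npq\,\vartheta_n^2\to0$. There are matrices $H_k$ with $H_k^\top H_k=I+o_p(1)$ such that, for each $k$ and $i$,*
$$\sqrt{nq}\,\big(H_k^{-\top}\check\gamma_{k,i}-\widetilde\gamma_{k,i}\big)=\Sigma_k^{-1}N_{ki}+o_p(1),\qquad N_{ki}=\frac1{\sqrt{nq}}\sum_{t=1}^nI_{tk}\widetilde F_t\widetilde C_k^\top e_{t,i\cdot}.$$
*If $\Sigma_k$ is fixed and $N_{ki}\to N(0,V_{1i})$ in distribution, the limit is $N(0,\Sigma_k^{-1}V_{1i}\Sigma_k^{-1})$. The transposed statements hold for $\check C_k$.*

The term $\Sigma_k^{-1}N_{ki}$ is the leading term of least squares with $s_t$, $F_t$ and $C_k$ known. The convergence of $N_{ki}$ is Assumption F(1) of Yuan et al., and the limit is the one in their Theorem 4. They require $n=o(p^2q)$ and $q=o(np)$. Here four moments already allow $n=o(p^3q^3)$, and $q=o(np)$ is not needed.

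**Theorem 3. (Lower bounds)** *There is $c>0$ such that the following hold for all large $p,q,n$.*

*(1) Take a model satisfying Assumptions A–E with i.i.d. $N(0,1)$ error entries. There is a finite family of models, differing from it only in $R_k$ and satisfying A–E with $2c_0$ in place of $c_0$, over which every estimator $R^\dagger$ satisfies*
$$\max\Pr\{\|P_{R^\dagger}-P_{R_k}\|_F^2\ge c/(nq)\}\ge1/2.$$
*This remains true if the regimes and factors are observed.*

*(2) Consider any of three cases: (a) $M=1$; (b) $M=2$ and all of Assumption E holds except E(2); (c) $M=2$ and all of Assumption E holds except the nonsingularity of $\Phi_k$. In each case there are two models satisfying A–D that give the same law to the process $(Y_t,s_t)$ and have $\|P_{R_1}-P_{R_1'}\|_F^2\ge c/(pq)^2$.*

Theorem 1 holds along every sequence of models with fixed constants, so its bounds are uniform. Part (1) thus shows that $(nq)^{-1}$ is the minimax rate in the range stated there. Part (2) shows that the floor cannot in general be removed without Assumption E, whatever the sample size.

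## 5 Conclusions and Discussions

Under correlated errors, hidden switching can make loadings easier to estimate than constant loadings. The signal changes with the regime while the law of the errors does not. Balanced weights use this to cancel the bias to the order that the error moments allow.

Some questions remain. The results concern new estimators and do not sharpen the rate of the QMLE itself. We do not know whether the term $(pq)^{-\beta}$ can be reduced for still larger $n$. The proof bounds the weights by compactness, so its constants are not explicit, and finite-sample performance has not been examined. Errors whose law depends on the regime are not covered.

# Supplementary Material

Section A analyses the steps of the estimator. Sections B–D prove Theorems 1–3.

## A Details for estimation

### A.1 A variance bound

**Lemma A.1.** *Let $X_t$ be a Hilbert-valued function of $(\eta_u)_{u\le t}$, and define $X_t^{(h)}$ as in Assumption D. Suppose that $\|X_t\|_{L^2}\le a_t$ and $\|X_t-X_t^{(h)}\|_{L^2}\le a_t\theta_{h-1}$ for $h\ge1$. Then $\mathbb E\|\sum_t(X_t-\mathbb EX_t)\|^2\lesssim\sum_ta_t^2$.*

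*Proof.* The variable $X_t^{(h)}$ has the law of $X_t$ and is independent of $X_{t-h}$. Hence
$$|\mathbb E\langle X_t-\mathbb EX_t,X_{t-h}\rangle|=|\mathbb E\langle X_t-X_t^{(h)},X_{t-h}\rangle|\le\theta_{h-1}(a_t^2+a_{t-h}^2)/2.$$
Sum over $t$ and $h$. ∎

### A.2 The reduced observations

Put $A_k=\tau(V^\top C_k)\otimes(U^\top R_k)$, $A=(A_1,\dots,A_M)$ and $x_t=A_{s_t}f_t$.

**Lemma A.2.** *We have $\|M_UR_k\|^2=o_p(p)$ and $\|M_VC_k\|^2=o_p(q)$. Consequently $A^\top A=\tau^2\Lambda^\top\Lambda+o_p(1)$.*

*Proof.* Write $(Y_1,\dots,Y_{n_1})=\mathbf X+\mathbf E$ for the signal and the errors. Assumption D gives $\|\mathbb E\mathbf E\mathbf E^\top\|\lesssim n_1q$. Apply Lemma A.1 to the products $e_{t,ij}e_{t,i'j}$ and sum over $j$. Each centred entry of $\mathbf E\mathbf E^\top$ then has $L^2$ norm $\lesssim q\sqrt{n_1}$. Thus $\|\mathbf E\|^2=O_p(n_1q+pq\sqrt{n_1})=o_p(n_1pq)$.

Since $\mathbf X$ has rank at most $Mk_1$, we have $\|M_U(\mathbf X+\mathbf E)\|\le\|\mathbf E\|$, and so $\|M_U\mathbf X\|\le2\|\mathbf E\|$. Ergodicity and Assumptions B(1) and C give $\mathbf X\mathbf X^\top\succeq cn_1qR_kR_k^\top$ w.p.a.1, for some $c>0$. This proves the first claim, and the second is symmetric. Finally, $A_k^\top A_l=\tau^2(C_k^\top P_VC_l)\otimes(R_k^\top P_UR_l)$. ∎

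Let $\mathcal G$ be generated by all regimes and factors and by $(\eta_u)_{u\le n_1}$. Then $U,V,A$ and all $x_t$ are $\mathcal G$-measurable. Obtain $E_t^*$ from $E_t$ by replacing $(\eta_u)_{u\le n_1}$ with one independent copy. The process $(E_t^*)$ has the law of $(E_t)$ and is independent of $\mathcal G$. Write $\mathbb E^*=\mathbb E(\cdot\mid\mathcal G)$ and
$$z_t=x_t+\tau\xi_t+\rho_t,\qquad \xi_t=\operatorname{vec}(U^\top E_t^*V).$$
For $t\ge2n_1$,
$$\mathbb E^*|\xi_t|^\beta\lesssim1,\qquad|\rho_t|\lesssim\tau\|E_t-E_t^*\|,\qquad\tau^2\mathbb E\|E_t-E_t^*\|^2\le\vartheta_n^2.\tag{A.1}$$
Lemma A.1 applies to functions of $E^*$ conditionally on $\mathcal G$.

We also use the ergodic theorem uniformly over a compact parameter set. This is valid, by a finite covering, when the summands are Lipschitz in the parameter with an integrable constant.

### A.3 The preliminary subspaces

**Lemma A.3.** *After relabelling, $\delta_n:=\max_k\|\widehat M_k-M_{A_k}\|=O_p(\tau+\vartheta_n)$.*

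*Proof.* Among the visits to regime $k$ after time $2n_1$, successively select those at which $f_t$ is outside the span of the vectors already selected. By ergodicity and Assumption C this produces $r$ independent vectors. By stationarity, the joint law of these vectors and their waiting times does not depend on $n$. The selected dates therefore fall in the search window w.p.a.1.

These dates depend only on the regimes and factors. By (A.1), $z_t-x_t=O_p(\tau+\vartheta_n)$ at each of them. By Lemma A.2, the projection onto the span of the selected $z_t$ is then within $O_p(\tau+\vartheta_n)$ of $P_{A_k}$. This choice of subspaces has criterion value $O_p(\tau^2+\vartheta_n^2)$, and so does the minimizer. Using (A.1) again,
$$\mathbb E_n\min_l|\widehat M_lx_t|^2=O_p(\tau^2+\vartheta_n^2).$$

Fix $k$, and let $u_l$ be a leading right singular vector of $\widehat M_lA_k$. The left side is at least
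$$\min_l\|\widehat M_lA_k\|^2\cdot\mathbb E_nI_{tk}\min_l(u_l^\top f_t)^2.$$
The function $\mathbb E\{I_{tk}\min_l(u_l^\top f_t)^2\}$ is continuous on a product of unit spheres, and it is positive by Assumption C. By the uniform ergodic theorem, the second factor is bounded below w.p.a.1. Hence $\min_l\|\widehat M_lA_k\|=O_p(\tau+\vartheta_n)$. All the subspaces have dimension $r$, so the same bound holds for the difference of projections. By B(2) and Lemma A.2, different $k$ are matched to different $l$ w.p.a.1. ∎

### A.4 Existence of the weights

Let $\mathcal A$ be the set of $d\times Mr$ matrices $(A_1^\circ,\dots,A_M^\circ)$ whose blocks have singular values in $[1/c_0,c_0]$ and satisfy B(2) with $A_l^\circ$ in place of $\tau\Lambda_l$. When Assumption E is in force, impose E(2) in the same way, and also E(3b) if that alternative is used. The set $\mathcal A$ is compact, and membership depends only on $A^{\circ\top}A^\circ$.

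For $A^\circ\in\mathcal A$, put $x_t^\circ=A_{s_t}^\circ f_t$ and $\zeta_t^\circ=(x_t^\circ,x_{t-1}^\circ)$. Let $\mathcal V_l$ be the column space of $A_l^\circ$, and let $L$ be an orthonormal basis of $\mathcal V_k$. Define $\chi_k^\circ$ and $\varphi^\circ$ with $M_{A_l^\circ}$ in place of $\widehat M_l$.

**Lemma A.4.** *Under the assumptions of Theorem 1, each of the following families is linearly independent.*

*(1) The elements $\mathbb E\,\partial^\nu(\chi_k^\circ\kappa)(\zeta_t^\circ)$, $1\le|\nu|\le J$, together with $\mathbb E\,(L^\top x_t^\circ)_j(\chi_k^\circ\kappa)(\zeta_t^\circ)$, $j\in[r]$.*

*(2) The elements $\mathbb E\,\partial_z^\nu\{\varphi^\circ\otimes\kappa(\cdot,0)\}(x_t^\circ)$, $1\le|\nu|\le J$.*

*Proof.* We drop the superscript $\circ$ and put $\mathcal N_k=\bigcup_{l\ne k}\mathcal V_l$. By B(2) and C, $x_t\notin\mathcal N_k$ almost surely on $\{s_t=k\}$. In particular, $x_t$ determines $(s_t,f_t)$.

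Suppose first that $J=0$. By Fourier uniqueness, a linear relation in (1) means that $(a^\top x_t)\chi_k(x_t)=0$ almost surely, for some $a\in\mathcal V_k$. Assumption C gives $a=0$. Family (2) is empty. From now on Assumption E holds.

*Step (1): an extension property.* For $v\in\mathbb R^d$, define the finite complex measure
$$\mu_v(\cdot)=\mathbb E\big[I_{tk}e^{iv^\top x_{t-1}};\,x_t\in\cdot\,\big],$$
which is supported on $\mathcal V_k$. Let $a$ be a vector and $Q$ a polynomial. We claim that if the distribution $(a^\top z)\mu_v-Q(-\partial)\mu_v$ vanishes outside $\mathcal N_k$, then it vanishes everywhere.

Under E(3b), its support is disjoint from $\mathcal N_k$, and the claim is immediate.

Under E(3a), condition on the chain, with $s_t=k$. The coefficient of $\varepsilon_{t-h}$, $h\ge1$, in $u^\top f_t+v^\top x_{t-1}$ is
$$\Psi_{s_{t-h+1}}^\top\cdots\Psi_{s_{t-1}}^\top(\Psi_k^\top u+A_{s_{t-1}}^\top v).$$
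For fixed $v$ and $h$ and large $|u|$, its norm is at least a constant times $|u|$, uniformly over the chain, by E(1). The innovations $\varepsilon_{t-1},\dots,\varepsilon_{t-h_0}$ are independent of each other and of the remaining terms. Therefore, for every $h_0$,
$$\big|\mathbb EI_{tk}e^{iu^\top f_t+iv^\top x_{t-1}}\big|=O(|u|^{-h_0/c_0})\qquad\text{as }|u|\to\infty.$$
Thus $\mu_v$ has a smooth density on $\mathcal V_k$. In coordinates parallel and orthogonal to $\mathcal V_k$, our distribution is a finite sum $\sum_\nu c_\nu(z^\parallel)\otimes\partial^\nu\delta_0(z^\perp)$. Here $\delta_0$ is the Dirac mass and the $c_\nu$ are continuous. They vanish on $\mathcal V_k\setminus\mathcal N_k$, which is dense in $\mathcal V_k$. This proves the claim.

*Step (2): a linear relation in family (1).* Such a relation is given by a vector $a\in\mathcal V_k$ and a polynomial $Q$ on $\mathbb R^{2d}$ of degree at most $J$ with $Q(0)=0$. The elements of the family are continuous functions of $\omega=(u,v)$, so the relation holds at every $\omega$.

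The derivatives of $\chi_k$ up to order $J$ vanish on $\mathcal N_k$, so only the event $\{s_t=k\}$ contributes. The relation therefore says that, for each $v$, the Fourier transform of $\chi_k\mathcal D_v$ is zero, where
$$\mathcal D_v=(a^\top z)\mu_v-Q(-\partial,iv)\mu_v.$$
Since $\chi_k>0$ outside $\mathcal N_k$, Step (1) gives $\mathcal D_v=0$. Taking the Fourier transform, for all $u,v$,
$$\mathbb E\big[I_{tk}\,a^\top x_t\,e^{iu^\top x_t+iv^\top x_{t-1}}\big]=Q(iu,iv)\,\mathbb E\big[I_{tk}e^{iu^\top x_t+iv^\top x_{t-1}}\big].\tag{A.2}$$

*Step (3): the use of switching.* Put $\phi(v)=\mathbb EI_{tk}e^{iv^\top x_{t-1}}$. By (A.2) with $u=0$, the product $Q(0,iv)\phi(v)$ is bounded. Fix $l\in[M]$ and $v_1\perp\mathcal V_l$. By dominated convergence,
$$\lim_{\lambda_0\to\infty}\frac1{2\lambda_0}\int_{-\lambda_0}^{\lambda_0}\phi(v_0+\lambda v_1)\,d\lambda=\mathbb E\big[I_{tk}e^{iv_0^\top x_{t-1}};\,v_1^\top x_{t-1}=0\big].$$
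At $v_0=0$ the limit is at least $\Pr(s_{t-1}=l)p_{lk}>0$. It is thus nonzero for all $v_0$ near zero.

For these $v_0$, the function $\phi(v_0+\lambda v_1)$ does not tend to zero as $|\lambda|\to\infty$. The polynomial $\lambda\mapsto Q(0,i(v_0+\lambda v_1))$ must then be constant. So the derivative of $v\mapsto Q(0,iv)$ along $v_1$ vanishes on an open set, and hence everywhere. By E(2), the spaces $\mathcal V_l^\perp$ span $\mathbb R^d$. It follows that $Q(0,iv)=Q(0)=0$ for all $v$.

*Step (4): the use of the dynamics.* Now (A.2) gives $\mathbb E(I_{tk}a^\top x_t\mid x_{t-1})=0$. Since $x_{t-1}$ determines $(s_{t-1},f_{t-1})$, this reads
$$p_{s_{t-1}k}\,a^\top A_k(b_k+\Psi_kf_{t-1})=0\quad\text{almost surely}.$$
The covariance of $f_{t-1}$ is at least $\sigma_\epsilon^2I$, so $\Psi_k^\top A_k^\top a=0$. As $\Psi_k$ is nonsingular and $a\in\mathcal V_k$, we get $a=0$. The expectation on the right of (A.2) is nonzero near the origin, so $Q=0$. This proves (1).

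*Step (5): family (2).* Let $\mu$ be the law of $x_t$. A relation gives a polynomial $Q$ on $\mathbb R^d$ with $Q(0)=0$ and $\varphi\,Q(-\partial)\mu=0$. Fix $k$ and $v\perp\mathcal V_k$.

Outside $\mathcal N_k$, the measure $\mu$ equals the measure $\mu_0$ of Step (1). Near any point there, each $M_{A_l}z$ with $l\ne k$ has a coordinate that does not vanish. Dividing by these coordinates shows that $(v^\top z)Q(-\partial)\mu_0=0$ outside $\mathcal N_k$. Since $(v^\top z)\mu_0=0$, Leibniz's rule gives
$$(v^\top z)Q(-\partial)\mu_0=(\partial_vQ)(-\partial)\mu_0,$$
where $\partial_v$ is the directional derivative. By Step (1) this distribution is zero. The Fourier transform of $\mu_0$ is nonzero near the origin, so $\partial_vQ=0$. As $k$ varies, such $v$ span $\mathbb R^d$. Hence $Q=0$. ∎

**Lemma A.5.** *The elements $g_{kj}$ and $g_j$ exist w.p.a.1, and their norms are $O_p(1)$.*

*Proof.* The Gram matrices of the families in Lemma A.4 are positive definite and continuous in $(A^\circ,L)$. This pair ranges over a compact set, so their eigenvalues are uniformly bounded below.

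Write $A=Z(A^\top A)^{1/2}$ with $Z^\top Z=I$, and put $A^\circ=Z(\tau^2\Lambda^\top\Lambda)^{1/2}$. Then $A^\circ\in\mathcal A$, and $A-A^\circ=o_p(1)$ by Lemma A.2. By (A.1), $\mathbb E_n|\zeta_t-\zeta_t^\circ|^2=o_p(1)$. By Lemma A.3, $\widehat M_l-M_{A_l^\circ}=o_p(1)$, and $L$ can be chosen with $\widehat L_k-L=o_p(1)$.

The constraints on $g_{kj}$ and $g_j$ are inner products with the sample versions of the two families. The functions $\chi_k\kappa$ and $\varphi\otimes\kappa$, and their derivatives, are bounded and Lipschitz in both the argument and the projections. By Cauchy–Schwarz, replacing $(\zeta_t,\widehat M_l,\widehat L_k)$ with $(\zeta_t^\circ,M_{A_l^\circ},L)$ changes the sample versions by $o_p(1)$. The uniform ergodic theorem then replaces $\mathbb E_n$ with $\mathbb E$.

The sample Gram matrices therefore have bounded inverses w.p.a.1. The right-hand sides of the constraints are bounded, which proves the lemma. ∎

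### A.5 The effect of balancing

Collect the following finitely many functions into one deterministic Hilbert-valued map $\Theta(\zeta)$:

- $z^\nu(1+|z|^2)^{-(J+1)(M-1)}\kappa(\zeta)$, for $|\nu|=2(J+1)(M-1)$;
- $z^\nu(1+|z|^2)^{-M/2}\kappa(z,0)$, for $|\nu|=M$;
- the coordinates of $z$.

Then $\|\Theta(\zeta)\|\lesssim1+|\zeta|$, and each derivative of positive order is bounded. By Lemma A.5, each $w_{kj}$ and $m_j$ has the form $\langle g,\Theta\rangle$ with $\|g\|=O_p(1)$.

**Lemma A.6.** *Let $w=\langle g,\Theta\rangle$, where $g$ may depend on all the data. Let $Z$ be a $\mathcal G$-measurable $p\times p'$ matrix with orthonormal columns, and put $\bar x_t=(x_t,x_{t-1})$. Then*
$$\|\mathbb E_nw(\bar x_t)Z^\top E_t^*V\|_F=\|g\|\,O_p(\sqrt{p'/n}).\tag{A.3}$$
*If $w$ is balanced, $\|g\|=O_p(1)$ and $J\le\beta-2$, then*
$$\tau\|\mathbb E_nw(\zeta_t)Z^\top E_tV-\mathbb E_nw(\bar x_t)Z^\top E_t^*V\|_F=O_p\big(\tau^2\sqrt{p'/n}+\tau^{J+2}+\vartheta_n\big).\tag{A.4}$$

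*Proof.* In each use of Lemma A.1 below, we apply it to $\Theta$ conditionally on $\mathcal G$, and only afterwards take the inner product with $g$. Likewise, $\mathbb E^*$ is computed with $g$ held fixed. The dependence of $g$ on the data therefore plays no role.

For (A.3), apply Lemma A.1 to $\Theta(\bar x_t)$ times each entry of $Z^\top E_t^*V$. These variables have conditional mean zero and $a_t\lesssim1+|\bar x_t|$. Sum the variances over the $Mk_2p'$ entries.

*Step (1): removing the coupling error.* Put $\bar\xi_t=(\xi_t,\xi_{t-1})$ and $\zeta_t^*=\bar x_t+\tau\bar\xi_t$. We have $\mathbb E_nw(\zeta_t)^2=O_p(1)$ and $\tau^2\mathbb E_n\|Z^\top E_t^*V\|_F^2=O_p(1)$. By Cauchy–Schwarz and (A.1), replacing $(E_t,\zeta_t)$ with $(E_t^*,\zeta_t^*)$ changes the left side of (A.4) by $O_p(\vartheta_n)$. It remains to bound $\tau\|X\|_F$, where
$$X=\mathbb E_n\{w(\zeta_t^*)-w(\bar x_t)\}Z^\top E_t^*V.$$
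The map $\bar\xi\mapsto\Theta(\bar x_t+\tau\bar\xi)-\Theta(\bar x_t)$ vanishes at zero and has Lipschitz constant $\lesssim\tau$. By the fourth-moment bounds of Assumption D, Lemma A.1 applies entrywise with $a_t\lesssim\tau$. Hence $\|X-\mathbb E^*X\|_F=O_p(\tau\sqrt{p'/n})$.

*Step (2): balance at the noiseless points.* Let $\bar w_\nu=\mathbb E_n\partial^\nu w(\bar x_t)$ for $1\le|\nu|\le J$. By (3), (A.1) and Lemma A.1,
$$\mathbb E_n\mathbb E^*\partial^\nu w(\zeta_t^*)=O_p(n^{-1/2}+\vartheta_n).$$
The conditional moments of $\bar\xi_t$ do not depend on $t$. By Taylor's theorem, the left side equals
$$\bar w_\nu+\sum_{1\le|\nu'|\le J-|\nu|}\frac{\tau^{|\nu'|}\,\mathbb E^*\bar\xi_t^{\nu'}}{\nu'!}\,\bar w_{\nu+\nu'}+O_p(\tau^{J+1-|\nu|}).$$
Downward induction from $|\nu|=J$ gives
$$\bar w_\nu=O_p(n^{-1/2}+\vartheta_n+\tau^{J+1-|\nu|}).\tag{A.5}$$

*Step (3): the bias.* Take a unit vector $u\in\mathbb R^{p'}$ and a column index $j$, and put $o_t=u^\top Z^\top E_t^*V\iota_j$. Stationarity and Taylor's theorem give
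$$u^\top(\mathbb E^*X)\iota_j=\sum_{1\le|\nu|\le J}\frac{\tau^{|\nu|}\,\mathbb E^*(o_t\bar\xi_t^\nu)}{\nu!}\,\bar w_\nu+O\big(\|g\|\tau^{J+1}\,\mathbb E^*|o_t||\bar\xi_t|^{J+1}\big).$$
Since $J+2\le\beta$, Hölder's inequality bounds all these moments uniformly in $u$. Taking the supremum over $u$ and using (A.5),
$$\|\mathbb E^*X\|_F=O_p(\tau n^{-1/2}+\tau\vartheta_n+\tau^{J+1}).$$
Together with Step (1), this proves (A.4). ∎

## B Details for Theorem 1

*Step (1): the other regimes contribute little.* On $\{s_t=l\}$ with $l\ne k$, we have $|\widehat M_lz_t|\le\delta_n|z_t|+\tau|\xi_t|+|\rho_t|$. Every factor of $\chi_k$ is at most one, and $2J+2\ge J+2$. Therefore
$$\chi_k(z_t)\le\min\{1,\delta_n+\tau|\xi_t|+|\rho_t|\}^{J+2}\lesssim\delta_n^{J+2}+\tau^{J+2}|\xi_t|^{J+2}+|\rho_t|.$$
Conditioning on $\mathcal G$ gives $\mathbb E_n|f_t||\xi_t|^{J+2}=O_p(1)$, and Cauchy–Schwarz gives $\mathbb E_n|f_t||\rho_t|=O_p(\vartheta_n)$. By Lemmas A.3 and A.5,
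$$\mathbb E_n(1-I_{tk})|w_k(\zeta_t)||f_t|=O_p(\tau^{J+2}+\vartheta_n).\tag{B.1}$$

*Step (2): regime $k$ contributes a signal of full rank.* Define
$$T_k=\mathbb E_nI_{tk}f_tw_k(\zeta_t)^\top,\qquad\Delta_n=\tau n^{-1/2}+\tau^{J+2}+\vartheta_n.$$
Then $T_k=O_p(1)$. By (B.1) and Lemma A.6 with $Z=U$,
$$\widehat A_k=A_kT_k+O_p(\Delta_n).\tag{B.2}$$
Constraint (4) says that $\widehat L_k^\top\widehat A_k=I_r$. Since $A_k$ is bounded, $T_k^{-1}=O_p(1)$.

Let $T_{kj}$ be the $k_1\times k_2$ matrix form of the $j$th column of $T_k$, and put
$$G=(G_{k1}V,\dots,G_{kr}V),\qquad G^0=\tau R_k(T_{k1}C_k^\top V,\dots,T_{kr}C_k^\top V).$$
For a unit vector $u\in\mathbb R^{k_1}$,
$$\sum_j|u^\top T_{kj}|^2\ge|(\iota_1\otimes u)^\top T_k|^2\ge\|T_k^{-1}\|^{-2}.$$
By B(1) and Lemma A.2, $G^0$ therefore has the column space of $R_k$ w.p.a.1, and its $k_1$th singular value has an $O_p(1)$ reciprocal.

*Step (3): perturbation.* By (B.1) and Lemma A.6 with $Z=I_p$,
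$$\|G-G^0\|_F=O_p(\tau\sqrt{p/n}+\tau^{J+2}+\vartheta_n).$$
The best rank-$k_1$ approximation satisfies $\|M_{\widehat R_k}G\|_F\le\|G-G^0\|_F$. Hence $\|M_{\widehat R_k}G^0\|_F\le2\|G-G^0\|_F$. By Step (2), and since $\tau^2p/n=(nq)^{-1}$,
$$\|M_{\widehat R_k}P_{R_k}\|_F^2=O_p\{(nq)^{-1}+(pq)^{-J-2}+\vartheta_n^2\}.$$
Let $H_{1k}$ be the orthogonal polar factor of $\widetilde R_k^\top\widehat R_k$. Then $p^{-1}\|\widehat R_k-\widetilde R_kH_{1k}\|_F^2\le2\|M_{\widehat R_k}P_{R_k}\|_F^2$. Transposing the observations gives the result for $\widehat C_k$. ∎

## C Details for Theorem 2

The growth conditions give $\tau^{J+2}+\vartheta_n=o(\tau n^{-1/2})$. In particular, $\Delta_n=O(\tau n^{-1/2})$.

*Step (1): the function $m$.* Define $m^\circ$ from $m$ by replacing each $\widehat M_l$ with $M_{A_l}$ and keeping the $g_j$. Since $M_{A_{s_t}}x_t=0$, we have $m^\circ(x_t)=x_t$. By Lemmas A.3 and A.5, each coordinate of $m-m^\circ$ equals $\langle g,\Theta\rangle$ with $\|g\|=o_p(1)$. With (A.1), this gives
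$$\mathbb E_n|m(z_t)-x_t|^2=o_p(1).\tag{C.1}$$

*Step (2): the matrices $K_k$.* Stack the vectors $I_{tl}f_t$, $l\in[M]$, into $\mathbf f_t$, so that $x_t=A\mathbf f_t$. Put $T=\operatorname{diag}(T_1,\dots,T_M)$ and $\Omega=\mathbb E_nm(z_t)\mathbf f_t^\top$.

By Assumption F and Lemma A.2, the smallest singular value of $A$ is bounded below w.p.a.1. From (B.2), $\widehat A^+=O_p(1)$ and $\widehat A^+A=T^{-1}+O_p(\Delta_n)$. Lemma A.6 with $Z=U$ gives $\mathbb E_nm(z_t)z_t^\top=\Omega A^\top+O_p(\Delta_n)$. Using (C.1) for the second equality,
$$S=\widehat A^+\Omega T^{-\top}+O_p(\Delta_n)=T^{-1}(\mathbb E_n\mathbf f_t\mathbf f_t^\top)T^{-\top}+o_p(1).$$
The last leading term is block diagonal and has an $O_p(1)$ inverse, by Assumption C. Thus $K_k=O_p(1)$ and $S^{-1}\widehat A^+\Omega=T^\top+O_p(\Delta_n)$. Since $T$ is block diagonal,
$$(K_k\Omega)_{\cdot l}=O_p(\Delta_n)\ \ (l\ne k),\qquad K_kA=(0,\dots,A_k,\dots,0)+o_p(1).\tag{C.2}$$

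*Step (3): signal and noise.* Decompose
$$\check G:=\tau\mathbb E_nY_tVW_{kt}^\top=\sum_l\frac{\widetilde R_l}{\sqrt p}\,\Xi_l+\mathcal E,$$
where
$$\Xi_l=q^{-1/2}\,\mathbb E_nI_{tl}\widetilde F_t\widetilde C_l^\top VW_{kt}^\top,\qquad\mathcal E=\tau\mathbb E_nE_tVW_{kt}^\top.$$
The entries of $\Xi_l$ are linear in $(K_k\Omega)_{\cdot l}$ with bounded coefficients. Put $U_k=U^\top\widetilde R_k/\sqrt p$. On $\{s_t=k\}$, the matrix form of $x_t$ is $U_k\widetilde F_t\widetilde C_k^\top V/\sqrt q$. By (C.1), (C.2) and Lemma A.2,
$$\Xi_l=O_p(\Delta_n)\ \ (l\ne k),\qquad\Xi_k=\Sigma_kU_k^\top+o_p(1),\qquad U_k^\top U_k=I+o_p(1).\tag{C.3}$$

The coordinates of $K_km$ are balanced, so Lemma A.6 gives $\|\mathcal E\|_F=O_p\{(nq)^{-1/2}\}$. In the $i$th row of $\mathcal E$ we make five replacements, each at a cost of $o_p(\tau n^{-1/2})$.

1. Replace $(E_t,m(z_t))$ with $(E_t^*,m(x_t))$, by (A.4) with $Z=\iota_i$.
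2. Replace $m(x_t)$ with $x_t$, by (A.3) applied to $m-m^\circ$.
3. Replace $K_kx_t$ with $I_{tk}x_t$. This uses (C.2) and the bound $\mathbb E_n\mathbf f_t\iota_i^\top E_t^*V=O_p(n^{-1/2})$ from Lemma A.1.
4. Replace $VV^\top\widetilde C_k$ with $\widetilde C_k$, by Lemma A.1. The difference is $\mathcal G$-measurable and has norm $o_p(\sqrt q)$.
5. Replace $E_t^*$ with $E_t$, by (A.1), and average over all of $[n]$, by Lemma A.1 and $n_1=o(n)$.

The result is
$$\sqrt{npq}\;\iota_i^\top\mathcal E=N_{ki}^\top U_k^\top+o_p(1),\tag{C.4}$$
and $N_{ki}=O_p(1)$ by Lemma A.1.

*Step (4): singular vectors.* Let $\check D$ be the diagonal matrix of the leading $k_1$ singular values of $\check G$, and let $\check V$ hold the corresponding right singular vectors. Then $\check R_k=\sqrt p\,\check G\check V\check D^{-1}$. By B(1) and C, $\Sigma_k^{-1}$ is bounded, so (C.3) gives $\check D^{-1}=O_p(1)$.

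Put $H_k=\Xi_k\check V\check D^{-1}$. We have $\|\check R_k-\widetilde R_kH_k\|=o_p(\sqrt p)$, which gives $H_k^\top H_k=I+o_p(1)$ and $(\Xi_k\check V)^{-1}=O_p(1)$. Moreover,
$$\check R_kH_k^{-1}-\widetilde R_k=\Big(\sum_{l\ne k}\widetilde R_l\Xi_l+\sqrt p\,\mathcal E\Big)\check V(\Xi_k\check V)^{-1}.$$
The rows of $\widetilde R_l$ are bounded, so the sum over $l\ne k$ contributes $O_p(\Delta_n)=o_p\{(nq)^{-1/2}\}$ to row $i$. By (C.3), $U_k^\top\check V(\Xi_k\check V)^{-1}=\Sigma_k^{-1}+o_p(1)$. Inserting (C.4) proves the expansion. Slutsky's theorem gives the limit law, and transposition gives the statements for $\check C_k$. ∎

## D Details for Theorem 3

*Part (1).* We use two standard facts (Tsybakov, 2009, Chapter 2).

- For $p'\ge8$, there is a set $\mathcal W\subset\{\pm1\}^{p'}$ with at least $2^{p'/8}$ elements and pairwise Hamming distances at least $p'/8$.
- If $|\mathcal W|$ laws are all within Kullback–Leibler divergence $K$ of one law, every test among them has maximal error probability at least $1-(K+\log2)/\log|\mathcal W|$.

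Take $p'=p-Mk_1$. Let $Z$ have $p'$ orthonormal columns, orthogonal to all $R_l$. For $\omega\in\mathcal W$ put
$$R^\omega=R_k+\delta Z\omega\iota_1^\top,\qquad\delta=c_1(nq)^{-1/2}.$$
The perturbation has norm $o(\sqrt p)$, so B and E(2) persist with $2c_0$. The change in $\Lambda_k$ is orthogonal to every $\Lambda_l$. It can therefore only increase the distances in E(3b).

The divergence of the law of $(Y_t,s_t,F_t)_{t\le n}$ from that of the original model is
$$\frac12\sum_t\mathbb EI_{tk}\|\delta Z\omega\iota_1^\top F_tC_k^\top\|_F^2\lesssim n\delta^2pq=c_1^2p.$$
For small $c_1$ and large $p$, every test has maximal error probability at least $1/2$.

Since $\|P_{R^{\omega'}}Z\|\lesssim\delta\to0$, for $\omega\ne\omega'$ we have
$$\|P_{R^\omega}-P_{R^{\omega'}}\|_F\,\|R^\omega\|\ge\|M_{R^{\omega'}}(R^\omega-R^{\omega'})\|_F\ge\tfrac12\delta|\omega-\omega'|\gtrsim\delta\sqrt p.$$
As $\|R^\omega\|\lesssim\sqrt p$, the projections are separated by a constant times $\delta$. Choosing the projection nearest to $P_{R^\dagger}$ turns an estimator into a test, and (1) follows.

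*Part (2).* Let $u_0,\dots,u_3\in\mathbb R^p$ be orthogonal with length $\sqrt p$, and put $\delta=1/(6pq)$. Take $k_2=1$, $C_l=\mathbf 1_q$, $\Gamma_l=1$, $B_l=0$ and $p_{lk}=1/M$. Let $\varepsilon_t$ and $\eta_t$ be standard Gaussian.

For cases (a) and (b), take $\Phi_l=I/2$ and $e_t=e_{t-1}/2+\Sigma_e^{1/2}\eta_t$. The first model has $\Sigma_e=I$, with $R_1=u_0$ in (a) and $R_l=(u_0,u_l)$ in (b). The second replaces $u_0$ with $\bar u=u_0+\delta u_3$ and has
$$\Sigma_e=I+\mathbf 1_q\mathbf 1_q^\top\otimes(u_0u_0^\top-\bar u\bar u^\top).$$
In both models, the contribution of the first factor plus the error is a stationary Gaussian autoregression with coefficient $1/2$ and innovation covariance $I+\mathbf 1_q\mathbf 1_q^\top\otimes u_0u_0^\top$. It is independent of the chain and of any remaining factor. The two laws of $(Y_t,s_t)$ thus coincide.

For case (c), take $k_1=1$, $\Phi_l=0$ and $e_t=\Sigma_e^{1/2}\eta_t$. The first model has $R_l=u_l$ and $\Sigma_e=I$. The second has
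$$R_1'=u_1\cosh\delta+u_2\sinh\delta,\qquad R_2'=u_1\sinh\delta+u_2\cosh\delta.$$
For both $l=1$ and $l=2$, the difference $R_l'R_l'^\top-u_lu_l^\top$ equals
$$D=(u_1u_1^\top+u_2u_2^\top)\sinh^2\delta+(u_1u_2^\top+u_2u_1^\top)\sinh\delta\cosh\delta.$$
Give the second model $\Sigma_e=I-\mathbf 1_q\mathbf 1_q^\top\otimes D$. Conditionally on the chain, the observations are then independent centred Gaussian vectors with the same covariances in both models.

In all cases $\|\Sigma_e-I\|\le3\delta pq=1/2$. Hence $\Sigma_e$ is a covariance matrix, and Assumption D holds for every $\beta$ with geometrically decaying $\theta_h$. The other stated assumptions hold by construction. The two row spaces of regime 1 differ by an angle of order $\delta$, which proves (2). ∎
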